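# Honest Inference over Hölder Balls When Dimension, Smoothness and log n Are Proportional

Claude

*Autonomous unpublished manuscript*

**KEY WORDS** Higher order influence functions, Weighted average treatment effect, Honest confidence intervals, Growing dimension, Kolmogorov widths.

## Abstract

We find the exact exponent of the minimax length of honest confidence intervals for the weighted average treatment effect functional when the covariate dimension $d$, the common Hölder exponent $\beta$ of the two regression functions, and $\log n$ grow in proportion. The Hölder balls bound all partial derivatives of order at most $\beta$ on the unit cube. The covariate density is known and bounded away from zero and infinity. The exponent solves a variational problem for functions of one variable and is not determined by $\beta/d$. No polynomial rate is attainable when $\log n\le 0.138\,d$, and the classical condition $\beta/d\ge1/4$ is neither sufficient nor necessary for root-$n$ inference. These two conclusions persist for an unknown Hölder density whose exponent $\beta_g$ satisfies $\lim\beta_g/d>1/4$.

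## 1. Introduction

Li, Tchetgen, van der Vaart and Robins (2005) wanted honest intervals for a treatment effect with 10 to 50 confounders and Hölder exponents up to 20. They simulated 4000 observations with a single confounder and a matching value of $\beta/d$, since fixed-dimension rates depend only on this ratio. They also noted that the constant in their bias bound can govern finite sample behavior, and left its determination open. The two matters are linked. As $\log 4000\approx 8.3$, a "constant" $c^d$ is in their setting as large as a power of $n$.

We therefore let $d$, $\beta$ and $\log n$ grow together, and ask for the rate. For a known, bounded covariate density and equally smooth regressions we obtain its exponent for all positive limiting ratios. The main step is to find the exponential rate of the $L_2$ Kolmogorov widths of the Hölder ball. This identifies the constant in the truncation bias bound up to a factor $e^{o(d)}$, and also gives the minimax exponent for nonparametric regression.

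For fixed $d$ and known density, the rate $n^{-1/2}+n^{-4\beta/(4\beta+d)}$ is due to Robins et al. (2008, 2009). Liu et al. (2017) attain root-$n$ rates without smoothness of the density. Recent work on variance estimation under rough designs (Aronow and Lopatto 2026; Dobriban et al. 2026) also keeps $d$ fixed.

Growing dimension has been studied more in approximation theory. Novak and Woźniakowski (2009) proved a curse of dimensionality for uniform approximation of infinitely differentiable functions. Krieg (2019) treats uniform approximation at fixed smoothness, up to factors $c^d$ in the number of samples. Kühn et al. (2016) treat periodic Hilbert spaces, and Lifshits and Tulyakova (2006) tensor product random fields. In these last two settings a known basis diagonalizes the problem. The Hölder ball has no such basis and is not a tensor product. We know of no earlier determination of its exponents in the proportional regime.

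Section 2 defines the exponent and the estimator, and Section 3 states the results. Section 4 discusses their limits. Proofs are in the Appendix.

### 1.1 The Weighted Average Treatment Effect (WATE) Functional

The data are $n$ independent copies of $(Y,A,X)$, where $A\in\{0,1\}$ and $X\in[0,1]^d$ has density $g$. With $b(X)=E[Y|X]$ and $\omega(X)=E[A|X]$, the target is

$$\psi=E\left[(Y-b(X))(A-\omega(X))\right]. \tag{1}$$

For a positive integer $\beta$ put

$$\|h\|_\beta=\max_{|\nu|\le\beta}\ \sup_{x\in[0,1]^d}|D^\nu h(x)|,\qquad H(\beta,C)=\{h\in C^\beta:\|h\|_\beta\le C\}.$$

Fix $C\ge1$, $K_1\ge1/4$, $0<\delta\le1\le M$ and $0<\alpha<1/2$. The model consists of all laws such that

- $(a.1)$ $b,\omega\in H(\beta,C)$;
- $(a.2)$ $\mathrm{var}(Y|X)\le K_1$;
- $(a.3)$ $\delta\le g\le M$.

The density $g$ is known, except in Theorem 4. An interval is *honest* if it covers $\psi$ with probability at least $1-\alpha$ under every law in the model. Let $L_n$ be the infimum, over honest intervals, of the largest expected length. Unless another limit is specified, we take

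$$d\to\infty,\qquad \beta/d\to s\in(0,\infty),\qquad (\log n)/d\to t\in(0,\infty). \tag{2}$$

Fixed-dimension theory suggests $L_n\approx n^{-e_1(s)}$, where $e_1(s)=\min\{1/2,\ 4s/(4s+1)\}$.

## 2. The Exponent and the Estimator

For $R\ge1$ let $\mathcal V_R$ be the set of smooth curves $v:[0,1]\to\ell_2$ with $|v^{(j)}(x)|\le R^j$ for all $j\ge0$ and all $x$. Let $\lambda_1(v)\ge\lambda_2(v)\ge\cdots$ be the eigenvalues of the kernel $\langle v(x),v(y)\rangle$ on $L_2[0,1]$. For $u,\gamma\ge0$ define

$$F(R,u)=(1+u)\log\sup_{v\in\mathcal V_R}\sum_i\lambda_i(v)^{1/(1+u)}, \tag{3}$$

$$a(\gamma,s)=\inf_{R\ge1}\ \sup_{u\ge0}\ \varphi(R,u),\qquad \varphi(R,u)=s\log R+\frac{u\gamma-F(R,u)}2. \tag{4}$$

Neither formula involves $d$ or $n$. The term $s\log R$ records that a function oscillating at frequency $R$ fits in the ball at amplitude $R^{-\beta}$. The other term is the further amplitude lost by spreading such a function over $e^{\gamma d}$ orthogonal directions.

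By Proposition 1 in the Appendix, $a(\cdot,s)$ is continuous, nondecreasing and zero at $0$. So there is a unique $\gamma^*>0$ with $2a(\gamma^*,s)+\gamma^*/2=t$. We set

$$e(s,t)=\min\left\{\frac12,\ 1-\frac{\gamma^*}{2t}\right\}. \tag{5}$$

Substituting $s\gamma$ for $a(\gamma,s)$ would give $e_1(s)$.

The estimator is the second order influence function estimator of Robins et al. (2008), applied to a well chosen space. The Kolmogorov width of the unit ball is

$$w_m=\inf_{\dim V\le m}\ \sup_{h\in H(\beta,1)}\ \mathrm{dist}_{L_2(dx)}(h,V).$$

Choose $V$ attaining $w_m$ within a factor of 2. Let $\Pi$ be the projection on $V$ in $L_2(g)$, with kernel $K_m$, and put

$$\widehat\psi_{2,m}=\frac1n\sum_iY_iA_i-\frac1{n(n-1)}\sum_{i\ne j}Y_iK_m(X_i,X_j)A_j .$$

Its bias is $\langle(I-\Pi)b,(I-\Pi)\omega\rangle_g$, which is at most $4MC^2w_m^2$ in absolute value.

Write $B^2=C^2+K_1$. The linear terms of the Hoeffding decomposition come from $YA$, $Y\,\Pi\omega(X)$ and $A\,\Pi b(X)$, each with second moment at most $B^2$. The degenerate term has variance at most $4B^2m/n^2$, because $EK_m(X_1,X_2)^2\le m$. By Chebyshev's inequality,

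$$\widehat\psi_{2,m}\pm\left\{4MC^2w_m^2+\frac{B}{\sqrt\alpha}\left(\frac3{\sqrt n}+\frac{2\sqrt m}n\right)\right\} \tag{6}$$

is honest for every $n\ge2$.

## 3. Results

**Theorem 1.** *Assume $(a.1)$–$(a.3)$ and (2), with $g$ known. Then*

$$L_n=n^{-e(s,t)+o(1)},$$

*and the interval (6) with $m=\lceil e^{\gamma^*d}\rceil$ attains this rate. If $\gamma^*<t$, then $L_n\asymp n^{-1/2}$.*

The theorem rests on the following approximation result.

**Theorem 2.** *If $d\to\infty$, $\beta/d\to s\in(0,\infty)$ and $(\log m)/d\to\gamma\in(0,\infty)$, then*

$$w_m=\exp\{-d\,a(\gamma,s)+o(d)\}.$$

The same quantity replaces Stone's (1982) regression rate, which is the usual reason for regarding $\beta/d$ as the effective smoothness.

**Corollary.** *Under the assumptions of Theorem 1, the minimax integrated mean squared error for $b$ is $n^{-1+\gamma^\dagger/t+o(1)}$, where $2a(\gamma^\dagger,s)+\gamma^\dagger=t$.*

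Next we describe the exponent at small and at large $t$. Let $\gamma_0=\lim_{u\downarrow0}F(1,u)/u$.

**Theorem 3.**

*(i) We have $0.2769<\gamma_0<0.306$. For every $s>0$, $e(s,t)=0$ if and only if $t\le\gamma_0/2$. For $t>\gamma_0/2$ we have $e(s,t)<1-\gamma_0/(2t)$. In particular $e(s,t)<1/2$ whenever $t\le\gamma_0$.*

*(ii) As $\gamma\to\infty$, $a(\gamma,s)=s(\gamma+\log\pi)+o(1)$. Hence, for fixed $s<1/4$ and $t\to\infty$,*

$$e(s,t)=\frac{4s}{4s+1}+\frac{2s\log\pi}{(4s+1)\,t}+o(1/t).$$

*(iii) For every sufficiently large $t$ there is an $s<1/4$ with $\gamma^*<t$.*

By (i) and Theorem 1, no value of $\beta/d$ guarantees root-$n$ inference, and the boundary for attaining any polynomial rate does not depend on smoothness at all. By (iii), root-$n$ inference can be possible below $\beta/d=1/4$.

Thus matching $\beta/d$ errs in both directions. If $w_m^2$ is written as $C_{bias}\,m^{-2\beta/d}$, then

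$$C_{bias}=\exp\{2d\,(s\gamma-a(\gamma,s))+o(d)\}.$$

For $\gamma\le\gamma_0$ the proof shows that $a(\gamma,s)=0$, so the constant cancels the whole rate. For large $\gamma$ it is exponentially small, with exponent approaching that of $\pi^{-2\beta}$.

Finally we let the density be unknown, as in Li et al. (2005).

**Theorem 4.** *Assume $(a.1)$–$(a.3)$ and (2), with $g$ unknown, $g\in H(\beta_g,C)$ and $\beta_g/d\to s_g>1/4$. The lower bounds of Theorem 1 hold for all $(s,t)$. There is a $t_0$, depending only on $s_g$, such that both conclusions of Theorem 1 about $L_n$ hold for all $s$ and all $t\ge t_0$.*

## 4. Discussion/Conclusion

When $d$ is comparable to $\log n$, the difficulty of the problem is described by the pair $(\beta/d,\ (\log n)/d)$. For $n=4000$, the second ratio is below $\gamma_0$ once $d\ge30$. At $d=50$, Theorem 3 bounds the limiting exponent by $0.17$ for any smoothness, whereas $\beta=20$ gives $e_1=1/2$. These figures only indicate the size of the effect, because our limits ignore subexponential factors.

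The results concern the norm $\|\cdot\|_\beta$ on the unit cube. A norm equivalent to it only up to $c^d$ can give a different exponent. We have no closed form for $F$. We have not determined the exponent when $b$ and $\omega$ have different smoothness, or for unknown $g$ outside the cases above.

## 5. Appendix

For a positive operator $T$ write $\|T\|_{1/u}=(\sum_i\lambda_i(T)^{1/u})^u$, meaning the operator norm when $u=0$. This quantity is nondecreasing in $u$ and multiplicative under tensor products. Its $\min(1,1/u)$-th power is subadditive (McCarthy 1967). For $u>0$ we have $\lambda_i(T)\le i^{-u}\|T\|_{1/u}$. We abbreviate $q=1/(1+u)$.

### 5.1 The Variational Problem

**Proposition 1.** *$F$ is finite, continuous, nondecreasing in each argument and convex in $u$, and $F(R,0)=0$. The supremum in (3) may be restricted to polynomial curves. The function $a$ is continuous in each argument and nondecreasing in $\gamma$. It satisfies $a(0,s)=0$ and*

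$$0\le a(\gamma,s)\le s(\gamma+\log\pi). \tag{7}$$

**Proof.** The numbers $\lambda_i(v)^{1/2}$ are the singular values of $h\mapsto\int hv$. Approximating $v$ by its Taylor polynomial of degree less than $k$ at $1/2$ gives

$$\sum_{i>k}\lambda_i(v)\le\frac{(R/2)^{2k}}{(2k+1)\,k!^2},\qquad k\ge0. \tag{8}$$

So the series in (3) converges uniformly over $v$ and over bounded sets of $(R,u)$. A constant curve shows that the supremum is at least 1 and that $F(R,0)=0$. Monotonicity is clear, and convexity in $u$ is Hölder's inequality.

If $R<R'$ and $v\in\mathcal V_{R'}$, the curve $v(Rx/R')$ lies in $\mathcal V_R$ and is uniformly within $R'-R$ of $v$. Each singular value then changes by at most $R'-R$. With (8), this proves continuity.

For $v\in\mathcal V_R$ and $\theta<1$, take the Taylor polynomial of $v(\theta x)$ at $0$ of degree less than $k$. The error in its $j$-th derivative, $j<k$, is at most $(\theta R)^k/(k-j)!\le R^j\theta^ke^R$. After division by $1+\theta^ke^R$ the polynomial lies in $\mathcal V_R$. Letting $k\to\infty$ and then $\theta\to1$ shows that polynomial curves suffice.

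Consider $v(x)=(\cos\xi x,\sin\xi x)$ as an element of $L_2([-R,R],d\xi/2R;\mathbb R^2)$. It lies in $\mathcal V_R$. Its eigenvalues sum to 1, and each is at most $\pi/R$ by Plancherel's identity. Therefore $F(R,u)\ge u\log(R/\pi)$, and $R=\pi e^\gamma$ gives the upper bound in (7). The choice $u=0$ gives $a\ge0$, and $R=1$ gives $a(0,s)=0$.

The function $a$ is nondecreasing in $\gamma$, and it is concave, hence continuous, in $s>0$. For any $k$, some curve in $\mathcal V_1$ has $\lambda_k>0$, so $F(R,u)\ge u\log k+\log\lambda_k$ for all $R$. When $\gamma\le\log k-1$, the supremum in (4) may thus be restricted to $u\le\log(1/\lambda_k)$. Hence $a$ is locally Lipschitz in $\gamma$. ■

### 5.2 Approximation of the Hölder Ball

For a polynomial $h$ in one variable, put $J_Rh(x,j)=R^{-j}h^{(j)}(x)$ on $[0,1]\times\{0,1,\dots\}$. The next proof starts with the equivalence argument for optimal designs (Kiefer 1974).

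**Proposition 2.** *For $R\ge1$, $u\ge0$ and $\varepsilon>0$ there are a probability measure $\mu$ on $[0,1]\times\{0,1,\dots\}$ and a bounded operator $S:L_2(\mu)\to L_2[0,1]$ such that*

$$SJ_Rh=h\ \text{ for all polynomials }h,\qquad \|SS^*\|_{1/u}\le e^{F(R,u)+\varepsilon}.$$

*For $u=0$ one can take $Sy=y(\cdot,0)$.*

**Proof.** For $u=0$, let $\mu$ be Lebesgue measure on $[0,1]\times\{0\}$. Now let $u>0$ and $p=1/u$. Choose $R'>R$ with $F(R',u)<F(R,u)+\varepsilon$, and put $\theta=R/R'$.

Let $\mathcal P_k\subset L_2[0,1]$ be the polynomials of degree less than $k$. For $z=(x,j)$ with $j<k$, let $Q_z$ be the operator on $\mathcal P_k$ with quadratic form $(J_{R'}h(z))^2$. The mixtures $\int Q_z\,d\mu_0(z)$ form a compact convex set containing the identity. Choose $\mu_0$ whose mixture $Q$ minimizes $Z=\mathrm{tr}\,Q^{-p}$. Differentiation in the direction $Q_z-Q$ gives

$$\mathrm{tr}(Q^{-p-1}Q_z)\le Z\quad\text{for every }z.$$

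If $(\lambda_i,\phi_i)$ are the eigenpairs of $Q^{-p-1}/Z$, this says that the curve $(\lambda_i^{1/2}\phi_i(x))_i$ lies in $\mathcal V_{R'}$. Since $\sum\lambda_i^q=Z^{1-q}$, we obtain

$$\|Q^{-1}\|_{1/u}=Z^u\le e^{F(R',u)}.$$

The least squares map $S'=Q^{-1}J_{R'}^*:L_2(\mu_0)\to\mathcal P_k$ is a left inverse of $J_{R'}$ on $\mathcal P_k$, and $S'S'^*=Q^{-1}$. Let $S_0$ be multiplication by $\theta^j$ followed by $S'$. Then $S_0J_R$ is the identity on $\mathcal P_k$, and $S_0S_0^*\preceq Q^{-1}$.

It remains to reproduce the higher powers. For $j\ge k$ put $h_j(x)=x^j/j!$ and $r_j=R^j(h_j-S_0J_Rh_j)$. Since $|J_{R'}h_j|\le e^{R'}R'^{-j}$ everywhere, $\|r_j\|_{L_2}\le c\,\theta^j$ with $c$ independent of $j$ and $k$. For $0<\eta<1$ define

$$\mu=(1-\eta)\mu_0+\eta(1-\theta)\sum_{j\ge k}\theta^{j-k}\delta_{(0,j)},\qquad Sy=S_0y+\sum_{j\ge k}y(0,j)\,r_j,$$

where $S_0$ uses only the orders below $k$. Then $SJ_Rh=h$ on $\mathcal P_k$ and for each $h_j$.

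The operator $SS^*$ is $(1-\eta)^{-1}S_0S_0^*$ plus rank one operators of norms at most $c^2\theta^{j+k}/\{\eta(1-\theta)\}$, $j\ge k$. Take $\eta$ small and then $k$ large. Subadditivity gives the required bound. ■

Call $(R,\mu,S)$ a *scheme* if $\mu$ is a probability measure, $S$ is bounded, and $SJ_R$ reproduces polynomials. The following decomposition is the central step. It is in the spirit of the real interpolation method (Bergh and Löfström 1976). Changing the scheme one coordinate at a time avoids any factor exponential in $d$.

**Proposition 3.** *Let $(R_l,\mu_l,S_l)$, $0\le l\le L$, be schemes with $L\ge1$, $R_0=1$ and $S_Ly=y(\cdot,0)$. Put $\underline R_l=\min(R_l,R_{l+1})$. Every $f\in H(\beta,1)$ is a sum of $2dL+1$ terms*

$$(S_{l_1}\otimes\cdots\otimes S_{l_d})\,z,$$

*whose index lists do not depend on $f$. For each term there is an $l<L$ such that all $l_i\in\{l,l+1\}$ and*

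$$\|z\|_{L_2(\mu_{l_1}\otimes\cdots\otimes\mu_{l_d})}\le e^{\underline R_l}\,\underline R_l^{-\beta}.$$

**Proof.** Let $y(x,\nu)=D^\nu f(x)$ for $|\nu|\le\beta$, and $y(x,\nu)=0$ otherwise. Put

$$f_{l_1,\dots,l_d}=(S_{l_1}\otimes\cdots\otimes S_{l_d})\Big(y\prod_iR_{l_i}^{-\nu_i}\Big).$$

Then $f_{L,\dots,L}=f$, and $f_{0,\dots,0}$ is a term of the stated form because $|y|\le1$. Pass from $(0,\dots,0)$ to $(L,\dots,L)$ in $dL$ steps. Each step raises one index, say the $i$-th, from $l$ to $l+1$, while the others lie in $\{l,l+1\}$. It suffices to write each increment as two terms.

Fix $(x_{-i},\nu_{-i})$ and let $r=\beta-|\nu_{-i}|$. Let $P$ be the Taylor polynomial at $0$, of degree less than $r$, of $x_i\mapsto D^{\nu_{-i}}f(x)$, with $P=0$ if $r\le0$. Put $\tilde y(x,\nu)=P^{(\nu_i)}(x_i)$.

Applied to $\tilde y$ in coordinate $i$, with their respective weights, both schemes return $P$. The increment is therefore unchanged when $y$ is replaced by $y-\tilde y$. This function vanishes for $|\nu|>\beta$. For $|\nu|\le\beta$, Taylor's theorem gives

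$$|y-\tilde y|\prod_{j}R_{l_j}^{-\nu_j}\le\frac{\underline R_l^{-|\nu|}}{(\beta-|\nu|)!}\le e^{\underline R_l}\,\underline R_l^{-\beta},$$

for the index lists before and after the step. The measures are probabilities, so both parts of the increment have the stated form. ■

### 5.3 A Least Favorable Random Function

**Proposition 4.** *Let $d\to\infty$ and $\beta/d\to s$, and fix $\gamma>0$ and $a'>a(\gamma,s)$. There is a $k$ such that, for all large $d$, there exist $\lambda>0$ and polynomials $\phi_1,\dots,\phi_N$, orthonormal in $L_2(dx)$ and of degree less than $k$ in each variable, with*

$$N\ge e^{\gamma d},\qquad N\lambda\ge e^{-2a'd},\qquad \lambda\sum_i(D^\nu\phi_i(x))^2\le1\quad(|\nu|\le\beta,\ x\in[0,1]^d).$$

*For independent standard normal $\zeta_i$, the function $f=\lambda^{1/2}\sum\zeta_i\phi_i$ satisfies*

$$\Pr(\|f\|_\beta>z)\le2\{k(4k^2d+1)\}^d\,e^{-z^2/8},\qquad z>0. \tag{9}$$

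**Proof.** Choose $R$ and $a''$ with

$$\sup_{u\ge0}\{u\gamma-F(R,u)\}<2a'',\qquad s\log R+a''<a'. \tag{10}$$

Consider a polynomial curve in $\mathcal V_R$ and a probability vector $\rho$ indexed by its nonzero eigenvalues. Put

$$I_1=-\sum\rho_i\log\rho_i,\qquad I_2=\sum\rho_i\log(\rho_i/\lambda_i),$$

and let $\mathcal C$ be the set of all such pairs. The Gibbs variational formula and Proposition 1 give $\sup_{\mathcal C}(uI_1-I_2)=F(R,u)$.

The convex hull of $\mathcal C$ meets the quadrant $\{I_1>\gamma,\ I_2<2a''\}$. Otherwise separation gives $u,u'\ge0$, not both zero, with $uI_1-u'I_2\le u\gamma-2u'a''$ on $\mathcal C$. Since $I_1$ is unbounded on $\mathcal C$, we have $u'>0$. Normalizing to $u'=1$ contradicts (10).

Write a point $(\bar I_1,\bar I_2)$ of the intersection as a finite convex combination of points of $\mathcal C$. Divide the $d$ coordinates into groups proportional to its weights, up to rounding. Give each coordinate the kernel of its group's curve, and form the product kernel.

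Among the product eigenfunctions, keep those whose indices in each group have one fixed empirical distribution, within $O(1/d)$ of that group's $\rho$. By Stirling's formula there are $N=e^{d\bar I_1+o(d)}$ of them. Their common eigenvalue is $\lambda'=e^{-d(\bar I_1+\bar I_2)+o(d)}$.

The sum of the squared $\nu$-th derivatives of all product eigenfunctions, weighted by their eigenvalues, is at most $R^{2|\nu|}$. Discarding terms decreases it. So $\lambda=R^{-2\beta}\lambda'$ has the three stated properties.

At most $k^d$ derivatives of $f$ are nonzero. By Markov's inequality for polynomials, each of them, say $h$, satisfies $\|\partial_ih\|_\infty\le2k^2\|h\|_\infty$. Its supremum is thus at most twice its maximum on the grid of mesh $1/(4k^2d)$. For $|\nu|\le\beta$ the grid values have variance at most 1, and a union bound gives (9). ■

### 5.4 Proofs of the Theorems

**Proof of Theorem 2.** For the upper bound fix $a'<a(\gamma,s)$. The set $U=\{(R,u):\varphi(R,u)>a'\}$ is relatively open in $[1,\infty)\times[0,\infty)$. For each $R$ its section is nonempty by (4), and is an interval by concavity in $u$.

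A partition of $U$ into two open sets would therefore project to such a partition of $[1,\infty)$. So $U$ is connected, and hence path connected. It contains a point $(1,u_0)$, and it contains $(R,0)$ for large $R$.

Take a path between these points. By compactness and continuity, there are points $(R_l,u_l)$, $0\le l\le L$, along it and an $\varepsilon>0$ such that $R_0=1$, $u_L=0$ and

$$s\log\underline R_l+\tfrac12\left(\gamma\,\underline u_l-\overline F_l-\varepsilon\right)>a'\qquad(l<L). \tag{11}$$

Here $\underline u_l=\min(u_l,u_{l+1})$ and $\overline F_l=\max\{F(R_l,u_l),F(R_{l+1},u_{l+1})\}$. None of these choices depends on $d$.

Take the schemes of Proposition 2 at these points and apply Proposition 3. Each resulting tensor product $\mathbf S$ satisfies $\|\mathbf S\mathbf S^*\|_{1/\underline u_l}\le e^{d(\overline F_l+\varepsilon)}$. Put $m'=\lfloor m/(2dL+1)\rfloor$. Project the corresponding term on the first $m'$ eigenvectors of $\mathbf S\mathbf S^*$, or on $\{0\}$ if $\underline u_l=0$. The error is at most

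$$e^{\underline R_l}\,\underline R_l^{-\beta}\,(m')^{-\underline u_l/2}\,e^{d(\overline F_l+\varepsilon)/2},$$

which by (11) is at most $e^{-a'd}$ for large $d$. The sum of these subspaces has dimension at most $m$ and does not depend on $f$. Hence $w_m\le(2dL+1)e^{-a'd}$.

For the lower bound apply Proposition 4 with $\gamma+\varepsilon$ and $a'>a(\gamma+\varepsilon,s)$. Eventually $N\ge2m$, so every $V$ of dimension at most $m$ has $E\,\mathrm{dist}(f,V)^2\ge N\lambda/2$. By homogeneity, $w_m^2\,E\|f\|_\beta^2\ge N\lambda/2$. By (9), $E\|f\|_\beta^2=O(d\log d)$. Continuity of $a$ completes the proof. ■

**Proof of Theorem 1.** Take $m=\lceil e^{\gamma^*d}\rceil$ in (6). By Theorem 2, both $w_m^2$ and $\sqrt m/n$ equal $e^{-d(t-\gamma^*/2)+o(d)}$. This gives the upper bounds, since both terms are $o(n^{-1/2})$ when $\gamma^*<t$.

To obtain $L_n\gtrsim n^{-1/2}$, let $(Y,A)$ be a pair of fair coins independent of $X$, with covariance $0$ or $c/\sqrt n$. The chi-squared divergence per observation is $16c^2/n$. For small $c$, an honest interval contains both covariances with probability bounded away from zero.

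For the other lower bound we let random regression functions cancel a conditional covariance. This idea appears in Wang et al. (2008) and Robins et al. (2009).

Apply Proposition 4 with $\gamma^*$ and $a'>a(\gamma^*,s)$. Decrease $\lambda$ so that $N\lambda=e^{-2a'd}/2$. The covariance kernel $K$ of $f$ then has $K(x,x)\le1/2$, and (9) still holds. Since $4a'+\gamma^*>2t$,

$$n^2\,EK(X_1,X_2)^2\le n^2M^2N\lambda^2\le n^2M^2e^{-(4a'+\gamma^*)d}\to0. \tag{12}$$

For $\sigma=\pm1$ and $\|f\|_\beta\le d$, define a law $P_{f,\sigma}$ as follows. Given $X=x$, draw a standard bivariate normal pair $(\xi_1,\xi_2)$ with correlation $-\sigma K(x,x)$, and put $\bar\xi_j=\xi_j1\{|\xi_j|\le d\}$. Then draw $Y$ and $A$ as independent Bernoulli variables with means

$$\frac12+\frac{f(x)+\bar\xi_1}{4d},\qquad\frac12+\frac{\sigma f(x)+\bar\xi_2}{4d}.$$

Here $b=1/2+f/(4d)$ and $\omega=1/2+\sigma f/(4d)$, so $P_{f,\sigma}$ belongs to the model. Its value of (1) does not depend on $f$, and equals

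$$\psi_\sigma=\frac{-\sigma\,EK(X,X)+O(e^{-d^2/8})}{16d^2}.$$

Since $EK(X,X)\ge\delta N\lambda$, we have $|\psi_1-\psi_{-1}|\ge e^{-2a'd-o(d)}$.

Let $\bar P_\sigma$ be the law of the sample when $f$ is drawn conditionally on $\|f\|_\beta\le d$. Compare it with the experiment that omits this conditioning and the truncation of the $\xi$'s, and clips the Bernoulli means to $[0,1]$. The two differ in total variation by at most $\Pr(\|f\|_\beta>d)+2n\Pr(|\xi_1|>d)$, which tends to zero.

In the second experiment the data arise, by a mechanism not involving $\sigma$, from the $X_i$ and the variables $f(X_i)+\xi_{1i}$ and $\sigma f(X_i)+\xi_{2i}$. Given the $X_i$, these variables are centered Gaussian with covariance

$$\Sigma_\sigma=\begin{pmatrix}I+\mathbf K&\sigma\mathbf K^\circ\\ \sigma\mathbf K^\circ&I+\mathbf K\end{pmatrix}.$$

Here $\mathbf K=(K(X_i,X_j))$, and $\mathbf K^\circ$ is $\mathbf K$ with its diagonal set to zero. The noise alone ensures $\Sigma_\sigma\succeq I/2$.

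With $\Delta=\Sigma_1-\Sigma_{-1}$, the symmetrized Kullback–Leibler divergence is

$$\tfrac12\mathrm{tr}(\Sigma_1^{-1}\Delta\Sigma_{-1}^{-1}\Delta)\le2\|\Delta\|_F^2.$$

Its expectation tends to zero by (12). By Pinsker's inequality, the total variation distance between $\bar P_1$ and $\bar P_{-1}$ tends to zero. Under $\bar P_1$, an honest interval therefore contains both $\psi_1$ and $\psi_{-1}$ with probability at least $1-2\alpha-o(1)$. So $L_n\ge e^{-2a'd-o(d)}$. Finally let $2a'$ decrease to $2a(\gamma^*,s)=t-\gamma^*/2$. ■

**Proof of the Corollary.** The estimator $n^{-1}\sum_iY_iK_m(\cdot,X_i)$ has risk $O(w_m^2+m/n)$. Take $m=\lceil e^{\gamma^\dagger d}\rceil$.

Conversely, apply Proposition 4 with $\gamma^\dagger$, and let $b=f/d$ and $Y|X\sim N(b(X),1/4)$, with $A$ an independent fair coin. The posterior precision matrix of the $N$ coefficients has expected trace at most $N(d^2/\lambda+4Mn)$. By Jensen's inequality, the Bayes risk is at least $N/(d^2/\lambda+4Mn)$.

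Estimators may be clipped to $[-C,C]$. Then, by (9), the event $\|f\|_\beta>d$ contributes only $O(e^{-cd^2})$ to this risk, for some $c>0$. Letting $a'\downarrow a(\gamma^\dagger,s)$ gives the lower bound. ■

**Proof of Theorem 3.** (i) Put $\eta(x)=-x\log x$. The curve $(\cos x,\sin x)$ has eigenvalues $(1\pm\sin1)/2$, which sum to 1. Thus

$$\gamma_0\ge\eta\Big(\frac{1+\sin1}2\Big)+\eta\Big(\frac{1-\sin1}2\Big)>0.2769.$$

By (8), uniformly over $\mathcal V_1$ as $q\uparrow1$,

$$\sum\lambda_i^q=\sum\lambda_i+(1-q)\sum\eta(\lambda_i)+O((1-q)^2).$$

So for any $\varepsilon>0$, only curves with $\sum\lambda_i\ge1-\varepsilon$ matter for small $u$. For these, (8) gives $\lambda_1\ge11/12-\varepsilon$, $\lambda_2\le1/12$, $\lambda_3\le1/320$, $\lambda_4\le1/16128$, and so on. Hence

$$\gamma_0\le\eta(11/12)+\sum_{k\ge1}\eta\Big(\frac{4^{-k}}{(2k+1)k!^2}\Big)<0.306.$$

If $\gamma\le\gamma_0$, convexity gives $F(1,u)\ge u\gamma$, so $a(\gamma,s)=0$. If $\gamma>\gamma_0$, choose $u$ with $\varphi(1,u)>0$. By continuity, $\varphi(\cdot,u)$ is bounded away from zero on some $[1,R_1]$ with $R_1>1$. For larger $R$ we have $\varphi(R,0)\ge s\log R_1$. So $a(\gamma,s)>0$.

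It follows that $a(\gamma^*,s)=0$ exactly when $t\le\gamma_0/2$, and that $\gamma^*>\gamma_0$ otherwise. The claims now follow from (5).

(ii) The constant $\pi$ comes from the one-dimensional widths of Kolmogorov (1936). From any $h\in C^k[0,1]$ we can subtract a polynomial of degree at most $k$ so that the derivatives of orders $0,\dots,k-1$ agree at the two endpoints. This changes $h^{(k)}$ by a constant. Doing so for each coordinate of $v\in\mathcal V_R$ and truncating the Fourier series gives

$$\sum_{i>k+r}\lambda_i(v)\le\{R/(\pi r)\}^{2k},\qquad r\ge1.$$

Fix $u,\varepsilon>0$ and let $r=\lceil(1+\varepsilon)R/\pi\rceil$. Hölder's inequality on dyadic blocks gives

$$\sum_i\lambda_i^q\le(k+r)^{1-q}+\sum_{j\ge0}(2^jr)^{1-q}\{2^j(1+\varepsilon)\}^{-2kq}\le(1+\varepsilon)(k+r)^{1-q},$$

for a $k$ depending only on $u$ and $\varepsilon$. Thus $F(R,u)\le u\log(R/\pi)+o(1)$ as $R\to\infty$.

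Given $\varepsilon'>0$, we therefore have $\varphi(R,2s)\ge s(\gamma+\log\pi)-\varepsilon'$ for all $\gamma$ and all $R$ beyond some $R_0$. For $R\le R_0$,

$$\varphi(R,2s+2)\ge(s+1)\gamma-F(R_0,2s+2)/2,$$

which exceeds $s(\gamma+\log\pi)$ for large $\gamma$. With (7) this proves the expansion of $a$. Solving $2s(\gamma^*+\log\pi)+\gamma^*/2=t+o(1)$ gives that of $e$.

(iii) By (ii), $2a(t,1/4)+t/2>t$ for all large $t$. By continuity the inequality holds for some $s<1/4$, and then $\gamma^*<t$. ■

**Proof of Theorem 4.** The lower bounds follow from the submodel with $g=1$. For the upper bound we may replace $\beta_g$ by $\min(\beta_g,d)$, and $s_g$ by $\min(s_g,1)$. Put $\beta'=\min(\beta,\beta_g)$ and $s'=\min(s,s_g)$. Below, $c$ denotes an absolute constant that may change from line to line.

Use half of the data as a training sample. For $r\in\{\beta',\beta_g\}$, divide the cube into cells of side $h=1/\lceil n^{1/(2r+d)}\rceil$. On each cell use the orthonormal Legendre products of total degree less than $r$. There are at most $4^d$ of them, each bounded by $3^{d/2}h^{-d/2}$, so the projection has sup-norm operator norm at most $c^d$. The Taylor remainder on a cell is at most $(dh)^r/r!\le e^dh^r$ times the norm $\|\cdot\|_r$.

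By Leibniz's rule, $bg$ and $\omega g$ lie in $H(\beta',2^dC^2)$. Estimating coefficients by sample means therefore gives root mean squared $L_2$ error at most $c^dn^{-s'/(2s'+1)+o(1)}$ for these two functions. For $g$, Bernstein's inequality and a union bound over the coefficients give uniform error at most $c^dn^{-s_g/(2s_g+1)+o(1)}$, with probability tending to one.

Clip $\widehat g$ to $[\delta,M]$. Form $\widehat b$ and $\widehat\omega$ as ratios, clipped to $[-C,C]$, and write $\delta_b=b-\widehat b$ and $\delta_\omega=\omega-\widehat\omega$. For large $n$, with probability at least $1-\alpha/2$ uniformly over the model,

$$\|\widehat g-g\|_\infty\|\delta_b\|_{L_2}\|\delta_\omega\|_{L_2}\le c^dn^{-\kappa+o(1)},\qquad\kappa=\frac{2s'}{2s'+1}+\frac{s_g}{2s_g+1}, \tag{13}$$

where the bound is deterministic.

On the other half of the data, compute $\widehat\psi_{2,m}$ with residuals $Y-\widehat b(X)$ and $A-\widehat\omega(X)$. Take $m=\lceil e^{\gamma^*d}\rceil$, and use the projection $\Pi$ in $L_2(\widehat g)$ on the span of $V$, $\widehat b$ and $\widehat\omega$. As in Section 2, the conditional standard deviation is $O(n^{-1/2}+\sqrt m/n)$. With $\chi=g/\widehat g$, the conditional bias is

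$$\langle\delta_b,\chi\delta_\omega\rangle_{\widehat g}-\langle\chi\delta_b,\Pi(\chi\delta_\omega)\rangle_{\widehat g}
=\langle(I-\Pi)b,(I-\Pi)\omega\rangle_{\widehat g}+O\big(\|\chi-1\|_\infty\|\delta_b\|_{L_2}\|\delta_\omega\|_{L_2}\big).$$

The first term is $O(w_m^2)$. So adding a constant multiple of the bound (13) to a constant multiple of the half-length in (6) gives an honest interval.

It remains to compare exponents. We have $e_1(s)-2s'/(2s'+1)\le1/6$. This is immediate for $s\ge1/4$, and for $s<1/4$ it reduces to $(1-4s)(1-2s)\ge0$. By (7), $e(s,t)\le e_1(s)+(\log\pi)/(2t)$. Since $c^d=n^{(\log c)/t+o(1)}$, the decay exponent in (13) exceeds $e(s,t)$ by at least

$$\frac{s_g}{2s_g+1}-\frac16-\frac{\log c+\frac12\log\pi}{t}.$$

Because $s_g>1/4$, this is positive for all $t\ge t_0(s_g)$. The added term is then negligible. ■
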